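# ACCUMULATION OF BIAS IN REPEATED ESTIMATION OF MODEL DIMENSION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A nested normal linear model with known variance is selected by the final prediction error criterion with penalty $\lambda>1$. A new sample is drawn from the fitted model, and the cycle is repeated. With $K\ge2$ candidate regressors, the lower limit of the selected dimension is almost surely $K-2$. With infinitely many, the dimension grows linearly. As $\lambda\to\infty$, the growth rate is asymptotic to $\kappa c^2$, where $c$ is the asymptotic bias of one selection and $\kappa\in(1.26,1.36)$ is determined by an integral equation. For a true model of fixed dimension, with signal of order $n$ in its last regressor and at least two spare regressors, the probability that no true regressor is ever dropped passes from one to zero as $\lambda$ crosses $\log n-\log\log n$. It thus tends to one for AIC and to zero for BIC.

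## 1. INTRODUCTION

Suppose that $y=\mu+\varepsilon$, where $\varepsilon$ consists of $n$ independent standard normal errors. There are $K<n$ linearly independent regressors in a fixed order, and $P_k$ is the projection on the first $k$. The model dimension $k_0$ is the least $k$ with $P_k\mu=\mu$. The final prediction error (FPE) estimator $\tilde k(y)$ minimizes
$$\|y-P_ky\|^2+\lambda k,\qquad 0\le k\le K,$$
where $\lambda>1$. The penalties $2$ and $\log n$ give AIC and BIC. When the signal and $K$ are large, $\tilde k-k_0$ is distributed like the location of the maximum of a random walk [7, 11, 14], and its mean is
$$c=\sum_{j\ge1}P(\chi_j^2>\lambda j)$$
by Spitzer's identity [9]. Loh and Zheng [6] reduce this bias by shrinkage, and then iterate their correction by means of a parametric bootstrap.

We ask what becomes of the bias when estimation and resampling are themselves iterated. Let $\mu_0=\mu$, let the $\varepsilon_t$ be independent copies of $\varepsilon$, and put
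$$y_t=\mu_{t-1}+\varepsilon_t,\qquad k_t=\tilde k(y_t),\qquad \mu_t=P_{k_t}y_t,\qquad t\ge1. \tag{1}$$
The bootstrap of [6, §3.1] is written with all $K$ least squares coefficients, so selection has no effect on the next sample. In (1) the sample comes from the selected model.

Each round adds about $c$ spurious regressors. However, every retained coefficient performs a recurrent random walk, so each will eventually look negligible. Nesting decides between these two effects, because a regressor can leave only when all later ones do. We prove three results.

1. For every $\lambda>1$ and finite $K\ge2$, $\liminf k_t=K-2$ almost surely.
2. In the limiting model $K=\infty$, $k_t/t$ converges to a constant $v(\lambda)>0$ for every $\lambda>1$. As $\lambda\to\infty$, $v\sim\kappa c^2$.
3. Let $k_0\ge1$ be fixed, $K\ge k_0+2$, and $\|\mu-P_{k_0-1}\mu\|^2/n\to\Delta\in(0,\infty)$. Then $P(k_t\ge k_0\text{ for all }t)$ has a threshold at $\lambda=\log n-\log\log n$, and we find its limit inside the critical window.

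Iterated resampling is a classical device for bias correction [4]. Repeated fitting to synthetic data is now studied under the name of model collapse [8], and the random walk of the coefficients in a fixed model is the basis of [1, 12]. The closest work known to us is that of Zhang and Chen [13], who study the loss of active variables when each round screens a set of prescribed size. We know of no earlier result on the evolution of a dimension that is estimated in every round.

Our tools are standard. We use the potential kernel method [10], the Sparre Andersen formula [3, Chapter XII], and a subadditivity argument borrowed from the contact process [2, 5].

## 2. RESAMPLING CHAIN

Orthonormalize the regressors in order, and let $Y_t,\theta_t,Z_t$ hold the resulting coordinates of $y_t,\mu_t,\varepsilon_t$. Put
$$R_k(Y)=\sum_{j\le k}(Y_j^2-\lambda),\qquad M(Y)=\max_{k\ge0}R_k(Y),$$
and let $k(Y)$ be the smallest maximizer. Then (1) becomes
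$$Y_t=\theta_{t-1}+Z_t,\qquad k_t=k(Y_t),\qquad \theta_{t,j}=Y_{t,j}I(j\le k_t).$$
We call this the *$K$-chain*. Since $\lambda>1$, it is also defined for $K=\infty$ when $\theta_0$ has finite support.

A vector is *selected* if this truncation leaves it unchanged. For $t\ge1$, $\theta_t$ is selected and $M(\theta_t)=M(Y_t)$. Removing the first coordinate of a selected vector leaves a selected vector. The following lemma gives the comparisons we need.

**Lemma 1.** (a) *The chains can be coupled so that $|\theta_{t,j}|$, $k_t$ and $M(\theta_t)$ are nondecreasing in $K$ and in each $|\theta_{0,i}|$, and nonincreasing in $\lambda$.*

(b) *Fix $j$, and let $\theta'_t$ be the $(K-j)$-chain run on the coordinates above $j$, with dimension $k'_t$. Until the first $t\ge1$ with $k_t<j$, the first $j$ coordinates of $\theta_t$ are independent Gaussian random walks and the rest equal $\theta'_t$. Under the coupling in* (a), *$k_t\le j+k'_t$ for all $t$.*

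*Proof.* For standard normal $Z$, $|a+Z|$ is stochastically increasing in $|a|$. Generate $|Y_{t,j}|$ from its quantile function and a uniform variable common to all chains. Both $k(Y)$ and $M(Y)$ are nondecreasing in each $Y_j^2-\lambda$, so (a) follows by induction on $t$. For (b), note that $k(Y)\le j+k(Y_{j+1},Y_{j+2},\dots)$, with equality if $k(Y)\ge j$, and use induction again. $\square$

Below, $C$ is an absolute constant and $q$ is an exponent that does not depend on $\lambda$. Both may change from line to line.

Let $N_t$ be the dimension selected in round $t$ from the coordinates above $k_{t-1}$ alone, so that $k_t\le k_{t-1}+N_t$. For $K=\infty$ the $N_t$ are independent copies of a variable $N$ with mean $c$, and for finite $K$ they are stochastically smaller. Chernoff's bound gives, as $\lambda\to\infty$,
$$c\sim P(\chi_1^2>\lambda)\sim\Big(\frac2{\pi\lambda}\Big)^{1/2}e^{-\lambda/2},\qquad P(N\ge j)\le\sum_{i\ge j}P(\chi^2_i>\lambda i)\le(C\lambda c)^j. \tag{2}$$

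Let $\tau$ be the first $t\ge1$ with $k_t=0$. For the chain started at zero, define
$$g_K(t)=P(k_t=0),\qquad \phi_K(s)=1-Ee^{-s\tau}=\Big\{\sum_{t\ge0}e^{-st}g_K(t)\Big\}^{-1}.$$
Values at $s=0$ are always limits as $s\downarrow0$, so $\phi_K(0)=P(\tau=\infty)$. By Lemma 1, $g_K(t)$ is nonincreasing in $t$ and $K$. Also $g_0\equiv1$ and $\phi_K(s)\ge1-e^{-s}$.

We analyze the $(H+1)$-chain by splitting off its first coordinate. Let $X_t$ be a standard Gaussian random walk from $x$, and let $\theta'_t$ be an independent $H$-chain from a selected vector $\theta'$. Define
$$L=\min\{t\ge0:X_t^2\le\lambda\},\qquad \rho=\min\{t\ge0:\theta'_t=0\},$$
$$\sigma=\min\{t\ge0:X_t^2\le\lambda,\ \theta'_t=0\},\qquad f_H(x,\theta')=1-Ee^{-s\sigma}.$$
If $(x,\theta')$ is selected and nonzero, the $(H+1)$-chain started there has
$$\tau=\min\{t:X_t^2+M(\theta_t')\le\lambda\},\qquad\text{so}\qquad L\le\tau\le\sigma. \tag{3}$$

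Let $p_0$ be the uniform density on $[-1,1]$, and let $p_t$ be its convolution with $N(0,t)$. Put
$$U_H(x)=\sum_{t\ge0}e^{-st}g_H(t)p_t(x),\qquad A_H(x)=U_H(0)-U_H(x).$$
The dependence of $f_H,U_H,A_H$ on $s$ is suppressed. Since $p_t(0)\asymp(t+1)^{-1/2}$ and $0\le p_t(0)-p_t(x)\le Cx^2t^{-3/2}$,
$$0\le A_H(x)\le B(x):=\sum_{t\ge0}\{p_t(0)-p_t(x)\}\le C(1+|x|).$$
Fourier inversion gives
$$p_t(x)=\frac{\sqrt2}\pi\int_0^1e^{-tz^2}\cos(\sqrt2xz)\,dz+O((t+1)^{-3/2})$$
uniformly in $x$, and $\int_0^1e^{-tz^2}dz\le Cp_t(0)$. Summing over $t$, we get, uniformly in all parameters,
$$U_H(x)=\frac{\sqrt2}\pi\int_0^1\frac{\cos(\sqrt2xz)}{\phi_H(s+z^2)}\,dz+O(1),\qquad U_H(0)\ge\frac1C\int_0^1\frac{dz}{\phi_H(s+z^2)}. \tag{4}$$
The next lemma relates $f_H$ to $U_H$.

**Lemma 2.** *For $\lambda>1$ and $s,t>0$,*
$$U_H(0)f_H(x,0)=A_H(x)-Ee^{-s\sigma}A_H(X_\sigma)\le C(1+|x|), \tag{5}$$
$$U_H(0)f_H(x,\theta')\le A_H(x)+\sum_{r\ge0}g_H(r)P(\rho>r)p_r(0), \tag{6}$$
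$$P(L>t)\le C(1+|x|)t^{-1/2}. \tag{7}$$

*Proof.* The sum $\sum_re^{-sr}p_0(X_r)I(\theta'_r=0)$ has no nonzero term before time $\sigma$. Its expectation is therefore
$$Ee^{-s\sigma}U_H(X_\sigma)=U_H(0)\{1-f_H(x,\theta')\}-Ee^{-s\sigma}A_H(X_\sigma).$$
When $\theta'=0$, the same expectation equals $U_H(x)$, which gives (5). In general $P(\theta'_r=0)\ge g_H(r)P(\rho\le r)$, because $g_H$ is nonincreasing. This gives (6).

For (7) we may assume $t\ge1$. Take $H=0$ and $s=1/t$ in (5). Then $\sigma=L$ and $U_0(0)\ge\sqrt t/C$. $\square$

Integrating (7) and using $\log(1/c)\le\lambda$, we find for large $\lambda$ and $c\le\eta\le1$ that
$$E\min(1,\eta\sqrt L)\le C\lambda\min\{1,\eta(1+|x|)\}. \tag{8}$$

Fix an integer $m$. Call $(x,\theta')$ *small* if $\theta'$ is selected with dimension at most $m$, and no coordinate of $(x,\theta')$ exceeds $\lambda$ in absolute value. We now show that small states disappear quickly.

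**Lemma 3.** *There is $q=q(m)$ such that, for large $\lambda$, all $H\le\infty$, all $s\ge0$ and all small $(x,\theta')$,*
$$f_H(x,\theta')\le\lambda^q(c^{2/3}+\sqrt s).$$
*If $\theta'=0$, then also $P(\sigma\ne L)\le\lambda^qc^{2/3}$.*

*Proof.* Suppose that $c\le\eta\le1$ and
$$1-g_H(t)\le\eta\sqrt t\quad\text{for all $H$ and $t$.} \tag{9}$$
We claim that, from every small state,
$$E\min(1,\eta\sqrt\sigma)\le\lambda^q\eta. \tag{10}$$
Let $\rho+L'$ be the first time from $\rho$ onward at which $X_t^2\le\lambda$. Given $\rho$ and the walk $X$, we have $\sigma=\rho+L'$ except with probability $1-g_H(L')\le\min(1,\eta\sqrt{L'})$. Moreover $E(|X_\rho|\mid\rho)\le\lambda+\sqrt\rho$. Hence (8) and Jensen's inequality give
$$E\min(1,\eta\sqrt\sigma)\le E\min(1,\eta\sqrt\rho)+2E\min(1,\eta\sqrt{L'})\le C\lambda\{\lambda\eta+E\min(1,\eta\sqrt\rho)\}.$$
If $\theta'=0$, then $\rho=0$. Otherwise (3), applied to $\theta'$, bounds $\rho$ by the time $\sigma$ of a small state with $m-1$ in place of $m$. Thus (10) follows by induction on $m$.

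Since $1-g_H(t)\le\min(1,ct)$, (9) holds with $\eta=\sqrt c$. Then (2), (10) and Markov's inequality show that the chain started at zero satisfies
$$P(\tau>r)\le\lambda^qc\,(r^{-1/2}+c^{1/2}),\qquad r\ge1.$$
Decomposing at the last visit to zero,
$$1-g_H(t)\le\min\Big\{1,\sum_{r=1}^tP(\tau>r)\Big\}\le\lambda^qc^{3/4}\sqrt t.$$
So (9) and (10) hold with $\eta=c^{2/3}$ when $\lambda$ is large.

The first assertion now follows from $1-e^{-s\sigma}\le\min(1,\sqrt{s\sigma})$. The second follows from (8), since $P(\sigma\ne L)=E\{1-g_H(L)\}$. $\square$

## 3. RETURN TO THE NULL MODEL

We first find the effect on $\phi_K$ of one more candidate regressor.

**Lemma 4.** *As $\lambda\to\infty$, uniformly in $0\le s\le c$ and $H\le\infty$,*
$$\phi_{H+1}(s)\le1-e^{-s}+\frac{(1+o(1))\,c}{\sqrt2\,U_H(0)}+o(c^2). \tag{11}$$
*For each fixed finite $H$, equality holds with error terms of the same form. Furthermore, for large $\lambda$,*
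$$\phi_2(s)\ge\frac{c^2}{C\log(e+c^2/s)},\qquad 0<s\le c. \tag{12}$$

*Proof.* It suffices to obtain uniform estimates for $s>0$. Conditioning on the first round,
$$\phi_{H+1}(s)=1-e^{-s}+e^{-s}E[1-e^{-s(\tau-1)};k_1\ge1].$$
By (2), (3) and Lemma 3,
$$E[k_1(1-e^{-s(\tau-1)});k_1\ge2]=O(\lambda^qc^{5/2}). \tag{13}$$
The event $k_1=1$ has probability $(1+o(1))c$. On it the state is $(x,0)$, where $x$ is standard normal conditioned on $x^2>\lambda$. Write $\bar E$ for the average over this $x$.

We claim that, uniformly in $H$ and $s$,
$$U_H(0)\,\bar Ef_H(x,0)\to1/\sqrt2. \tag{14}$$
Since $\tau\le\sigma$, this will prove (11). By (5), values $|x|>\lambda$ contribute $o(1)$ to (14). For $|x|\le\lambda$, the bound $1-e^{-st}g_H(t)\le\min(1,2ct)$ gives $B(x)-A_H(x)\le C\lambda^2\sqrt c$. Then (5), (8) and Lemma 3 yield
$$U_H(0)f_H(x,0)=B(x)-EB(X_L)+O(\lambda^q\sqrt c).$$
The main term involves neither $H$ nor $s$. It is therefore enough to verify (14) for $H=0$ and $s=c$, in which case $U_0(0)\sim(2c)^{-1/2}$.

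Take $x>\sqrt\lambda$. The first passage of $X$ below $\sqrt\lambda$ is a sum of $\nu\ge1$ descending ladder epochs. It equals $L$ unless the overshoot exceeds $2\sqrt\lambda$, which has probability at most $e^{-2\lambda}$ by log-concavity of the normal tail. By the Sparre Andersen formula, a ladder epoch $\ell$ of a continuous symmetric walk satisfies $1-Ee^{-s\ell}=(1-e^{-s})^{1/2}$. Wald's identity then gives, for all $s>0$,
$$(1-e^{-s})^{1/2}\le f_0(x,0)\le(1-e^{-s})^{1/2}E\nu+e^{-2\lambda}. \tag{15}$$
The renewal function $E\nu$ grows at most linearly in $x-\sqrt\lambda$, and it tends to one as this distance tends to zero. Since $\bar E(|x|-\sqrt\lambda)\to0$, we get $\bar Ef_0(x,0)\sim\sqrt c$ at $s=c$. This proves (14).

For the reverse inequality we bound the cost of replacing $\tau$ by $\sigma$. When $\sqrt\lambda<|x|\le\lambda$, the Markov property and (3) give
$$f_H(x,0)-(1-Ee^{-s\tau})=Ee^{-s\tau}f_H(X_\tau,\theta'_\tau)\le P(\sigma\ne L)\sup f_H, \tag{16}$$
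where the supremum is over states $(x',\theta')$ with $x'^2+M(\theta')\le\lambda$. Such a state has sum of squares at most $(H+1)\lambda$. For fixed $H$ it is therefore small, and Lemma 3 bounds (16) by $\lambda^qc^{7/6}=o(c)$. This proves equality in (11).

Finally, let $H=1$. From (15),
$$\phi_1(s)\ge(s+c\sqrt s)/C,\qquad 0<s\le2.$$
Since $g_1$ is nonincreasing, $g_1(t)\le e/\{t\phi_1(1/t)\}\le C/(c\sqrt t)$. By (6) and (7), the supremum in (16) satisfies
$$U_1(0)\sup f_1\le C\lambda+C\lambda\sum_{t\ge1}t^{-1}\min\{1,(c\sqrt t)^{-1}\}\le C\lambda^2.$$
So (16) is $o(1)/U_1(0)$, and (14) gives $\phi_2(s)\ge c/\{CU_1(0)\}$. By (4) and the lower bound on $\phi_1$, we have $U_1(0)\le Cc^{-1}\log(e+c^2/s)$. This proves (12). $\square$

Lemma 4 and (4) lead to the monotone operator
$$\mathcal TF(s)=s+\frac\pi2\Big\{\int_0^\infty\frac{dz}{F(s+z^2)}\Big\}^{-1},\qquad s\ge0.$$
Set $\Phi_0(s)=s$ and $\Phi_{H+1}=\mathcal T\Phi_H$.

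**Lemma 5.** *The $\Phi_H$ increase to a fixed point $\Phi_\infty$ of $\mathcal T$, and $\Phi_H(0)>0$ if and only if $H\ge3$. If $F$ is nondecreasing, $s\le F(s)\le C(1+s)$ and $F\le\mathcal TF$, then $F\le\Phi_\infty$. The constant $\kappa=\Phi_\infty(0)$ satisfies $1.26<\kappa<1.36$.*

*Proof.* Let $F_\alpha(s)=s+\alpha+r$, where $r=\sqrt{s+\alpha}$. The substitution $z=r\sinh u$ gives $\mathcal TF_\alpha(s)=s+h(r)$, where
$$\frac1{h(r)}=\frac2\pi\int_0^\infty\frac{du}{1+r\cosh u}=E\frac1{r+V}.$$
Here $V=\operatorname{sech}u$, and $u>0$ has density $(2/\pi)\operatorname{sech}u$. Since $EV=2/\pi$, Jensen's inequality gives $h(r)\le r+2/\pi$ and $h'(r)\ge1$. For $r<1$,
$$h(r)=\frac{\pi\sqrt{1-r^2}}{2\operatorname{arccosh}(1/r)}.$$

Now $\Phi_1=F_0$ and $\Phi_2(s)=s+h(\sqrt s)$. Thus $\Phi_2(s)\sim\pi/\log(1/s)$ as $s\downarrow0$, and $\Phi_3(0)>0$. Because $\mathcal TF_{2/\pi}\le F_{2/\pi}$, the $\Phi_H$ increase to a limit $\Phi_\infty\le F_{2/\pi}$. The limit is a fixed point by dominated convergence. It follows that $\Phi_\infty(s)\asymp1+s$ and $\Phi_\infty(s)-s\asymp\sqrt{1+s}$.

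For $F$ as in the statement, $F(s)-s\le\mathcal TF(s)-s\le C\sqrt{1+s}$. Hence
$$b=\sup_s\frac{F(s)-s}{\Phi_\infty(s)-s}<\infty.$$
Suppose $b>1$. Then $F(s)\le b\Phi_\infty(s)-(b-1)s$. So $F\le b\Phi_\infty$ everywhere, and $F\le b_1\Phi_\infty$ on $[1,\infty)$ for some $b_1<b$. The range $z\ge1$ carries a fraction of $\int_0^\infty dz/\Phi_\infty(s+z^2)$ that is bounded below uniformly in $s$. Therefore $\mathcal TF(s)-s\le b_2\{\Phi_\infty(s)-s\}$ for some $b_2<b$, contradicting the definition of $b$. Thus $F\le\Phi_\infty$.

Finally, $h(2^{-1/2})=1.2602\ldots>2^{-1/2}+1/2$. Since $h'\ge1$, we have $F_{1/2}\le\mathcal TF_{1/2}$, and so $F_{1/2}\le\Phi_\infty\le F_{2/\pi}$. Applying $\mathcal T$ at $s=0$ gives $h(2^{-1/2})\le\kappa\le h(\sqrt{2/\pi})=1.357\ldots$. $\square$

For $2\le H\le\infty$, define
$$G_H(\xi)=\frac{\sqrt2}\pi\int_0^\infty\frac{\cos(\sqrt2\,\xi z)}{\Phi_H(z^2)}\,dz.$$
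This function is continuous and vanishes at infinity, and $G_H(0)=1/\{\sqrt2\,\Phi_{H+1}(0)\}$. We can now show that the chain evolves on the time scale $c^{-2}$.

**Theorem 1.** *Let $\lambda\to\infty$ and $K\to H\le\infty$. Then $c^{-2}\phi_K(c^2s)\to\Phi_H(s)$ for $s>0$, and also for $s=0$ if $H\ge3$. If $H\ge2$, then at $s=0$ we have $cU_K(x)-G_H(cx)\to0$ uniformly in $x$.*

*Proof.* Write $\Psi_K(s)=c^{-2}\phi_K(c^2s)$. With $c^2s$ as the parameter of $U_K$, (4) reads
$$cU_K(x)=\frac{\sqrt2}\pi\int_0^{1/c}\frac{\cos(\sqrt2\,cxz)}{\Psi_K(s+z^2)}\,dz+O(c). \tag{17}$$
For fixed $s$ and large $\lambda$, $\Psi_K(s+z^2)\ge(s+z^2)/3$ on this range. If $K\ge2$, (12) also gives $1/\Psi_K(z^2)\le C\log(e+z^{-2})$ for $z\le1$. These bounds allow dominated convergence in (17). For finite $H$, all assertions follow from Lemma 4 by induction on $H$.

For $H=\infty$ we need a bound that is uniform in $K$. Let $b$ be the least number $b\ge1$ such that $\phi_\infty(s)\le3s+bc^2$ for all $s$. Clearly $b\le c^{-2}$. If $s\ge c$, then $\phi_\infty(s)\le s+c\le3s$. If $s\le c$, then (4) gives $1/U_\infty(0)\le C(s+bc^2)^{1/2}$, and (11) gives
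$$\phi_\infty(s)\le s+Cc(s+bc^2)^{1/2}+c^2\le2s+C(1+\sqrt b)c^2.$$
Hence $b\le C(1+\sqrt b)$, so $b$ is bounded as $\lambda\to\infty$.

Thus $F=\limsup\Psi_\infty$ satisfies $s\le F(s)\le C(1+s)$. By (11), (17) and Fatou's lemma, $F\le\mathcal TF$. Lemma 5 now gives $F\le\Phi_\infty$. For every finite $H'$ we eventually have $\Psi_{H'}\le\Psi_K\le\Psi_\infty$. Letting $H'\to\infty$ shows that $\Psi_K\to\Phi_\infty$. The last assertion follows from (17) as before. $\square$

## 4. ACCUMULATED BIAS

The change between $H=2$ and $H=3$ in Lemma 5 parallels Pólya's theorem on recurrence. It has the following consequence for every penalty.

**Theorem 2.** *Let $2\le K<\infty$ and $\lambda>1$. For every $\theta_0$, $\liminf_{t\to\infty}k_t=K-2$ a.s.*

*Proof.* By (5) with $H=0$, $\phi_1(s)\le C\sqrt s$ for $s\le2$. So (4) gives $U_1(0)\to\infty$ as $s\downarrow0$. By (5) and (7), $\sigma<\infty$ a.s. from every state when $H=1$. The 2-chain therefore visits zero infinitely often, and Lemma 1(b) gives $\liminf k_t\le K-2$.

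By Theorem 1, $\phi_3(0)>0$ for large $\lambda$, and hence for all $\lambda>1$ by Lemma 1(a). So the 3-chain visits zero only finitely often. From the bounded set $\{M\le K\lambda\}$ it moves to zero in one step with probability bounded below, so this set too is visited only finitely often. Consequently there is a state from which $M(\theta_t)>K\lambda$ for all $t\ge0$ with positive probability.

One step from zero dominates that state with positive probability. By Lemma 1(a), there is $p>0$ such that a chain with at least three coordinates, started at zero, has $M(\theta_t)>K\lambda$ for all $t\ge1$ with probability at least $p$.

Whenever $k_r\le K-3$, apply this to the coordinates above $k_r$. The first $k_r$ coordinates can offset at most $K\lambda$. Thus, with conditional probability at least $p$, $k_t>k_r$ for all $t>r$. Each dimension below $K-2$ is therefore visited only finitely often. $\square$

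The next theorem gives the rate at which the bias accumulates.

**Theorem 3.** *Let $K=\infty$ and $\lambda>1$. There is a constant $v(\lambda)\in(0,c]$ such that $k_t/t\to v(\lambda)$ a.s. and in $L^1$, for every finitely supported $\theta_0$. As $\lambda\to\infty$,*
$$v(\lambda)\sim\kappa c^2\sim\frac{2\kappa}{\pi\lambda}e^{-\lambda}.$$

*Proof.* First let $\theta_0=0$. For $t\ge r$, let $k_{r,t}$ be the dimension at round $t$ of the chain started from zero at round $r$ on the coordinates above $k_r$. Under the coupling of Lemma 1:

- $k_{0,t}\le k_{0,r}+k_{r,t}$;
- the law of $(k_{r,r+t})_{t\ge0}$ does not depend on $r$;
- for each $r$, the variables $k_{(i-1)r,ir}$, $i\ge1$, are i.i.d., nonnegative and integrable.

Under these conditions, Liggett's subadditive ergodic theorem [5] gives $k_t/t\to v=\inf_tEk_t/t\le c$, a.s. and in $L^1$. Any other start is sandwiched between the chain from zero and $k_0$ plus a copy of that chain, so it has the same limit.

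By Lemma 1(a), $v$ is nonincreasing in $\lambda$. In view of Theorem 1, it therefore remains to prove that $v=\phi_\infty(0)+o(c^2)$. We take $\theta_0=0$ and drive all chains by the same $Z_t$.

*Upper bound.* For $1\le j\le k_t$, let $r$ be the last round before $t$ with $k_r<j$. Then $1\le j-k_r\le\min_{r<u\le t}k_{r,u}$. Hence $k_t\le\sum_{r<t}\min_{r<u\le t}k_{r,u}$. Taking expectations and using (13) at $s=0$,
$$v\le E\inf_{u\ge1}k_u\le\phi_\infty(0)+O(\lambda^qc^{5/2}).$$

*Lower bound.* Let $E_r$ be the event that $k_{r,u}>0$ for all $u>r$. It has probability $\phi_\infty(0)$. Say that $r$ is *cut at $u$* if $u$ is the first round after $r$ with $k_u\le k_r$, and $k_{r,u}>0$. In that case $k_u<k_r$ and $N_{r+1}>0$.

If $E_r$ occurs and $r$ is not cut by round $t$, then $k_u>k_r$ for $r<u\le t$. The number of such $r<t$ is at most $k_t$. Thus
$$Ek_t\ge t\phi_\infty(0)-E\,\#\{r:\ r\text{ is cut by round }t\text{ and }E_r\text{ occurs}\}. \tag{18}$$

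A *stay* of a regressor is a maximal run of rounds during which it is in the model. If $r$ is cut at $u$, charge $r$ to the current stay of regressor $k_r$, which ends at $u$. Distinct cuts are charged to distinct stays. In particular, at most $d_u=(k_{u-1}-k_u)_+$ cuts occur at $u$.

We bound the expected number of charged stays that begin in a given round $i$. Those with $N_i\ge2$ contribute at most $E[N;N\ge2]=O(\lambda^2c^2)$. If $N_i=1$, the stay is not charged unless the chain above the new regressor leaves zero within $L$ rounds. By (8), this case contributes at most
$$c\,\bar EE\min(1,cL)\le\lambda^qc^{3/2}.$$
So the expected number of cuts by round $t$ is at most $\lambda^qc^{3/2}t$.

Suppose $r$ is cut at $u$. Then $k_r+k_{r,u}\le k_{u-1}+N_u$. Since $k_u$ maximizes $R_k(Y_u)$, the chain started at $r$ has, at round $u$, dimension at most $d_u+N_u$ and sum of squares at most $\lambda(d_u+N_u)$. If $d_u,N_u\le60$, this state is small, and Lemma 3 bounds the conditional probability of $E_r$ by $\lambda^qc^{2/3}$. The last term of (18) is therefore at most
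$$\lambda^qc^{13/6}t+60\,tP(N>60)+\sum_{u\le t}E[d_u;d_u>60]. \tag{19}$$

It remains to bound the sum. Let $w=\lceil c^{-1/2}\rceil$, $u>w$, $d>60$ and $i=\lceil d/2\rceil$. If $d_u=d$, then one of three cases occurs.

*Case 1.* $N_{u-w+1}+\dots+N_u\ge d/2$. By (2), $Ec^{-N/3}\le1+C\lambda c^{2/3}$. So this case has probability at most $2c^{d/6}$ for large $\lambda$.

*Case 2.* $k_{u-w}-k_u>c^{-d/20}$. Regressors cannot leave more often than they enter, so $\sum_{u\le t}Ed_u\le ct$. By Markov's inequality, the probabilities of this case, summed over $u\le t$, total at most $c^{d/20}wct\le c^{d/20}t$.

*Case 3.* Neither case occurs. Then regressors $k_u+1,\dots,k_u+i$ are in the model throughout rounds $u-w,\dots,u-1$. Their coordinates in $Y_u$ have received independent noise of variance $w$, yet their sum of squares is at most $\lambda i$. Given the history to round $u-w$, there are at most $2c^{-d/20}$ possible values of $k_u$. For each, the Gaussian density is at most $(2\pi w)^{-i/2}$, and the ball has volume at most $(2\pi e\lambda)^{i/2}$. So this case has probability at most
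$$2c^{-d/20}(e\lambda\sqrt c)^{d/4}\le2c^{d/20}$$
for large $\lambda$.

The sum in (19) is thus at most $cw+Ct\sum_{d>60}d\,c^{d/20}\le cw+Cc^3t$. Divide (18) by $t$ and let $t\to\infty$ to obtain $v\ge\phi_\infty(0)-o(c^2)$. $\square$

The shrinkage estimator of [6] is $\hat k=\lfloor\tilde k^2/(\tilde k+c)\rfloor+1$. When $c\le1$, which covers all $\lambda\ge2$ [11], it equals $\max(\tilde k,1)$. Under the coupling of Lemma 1, its dimension process lies between $k_t$ and one plus the dimension of the chain above the first coordinate. It therefore grows at the same rate $v$.

## 5. LOSS OF TRUE REGRESSORS

Fix $k_0\ge1$ and let $x=\theta_{0,k_0}$, so that $x^2=\|\mu-P_{k_0-1}\mu\|^2$. The probability that the chain never underfits is
$$\Pi=P(k_t\ge k_0\text{ for all }t).$$
By (7) and Theorem 2, $\Pi=0$ whenever $K\le k_0+1$. The next theorem treats the remaining case.

**Theorem 4.** *Let $k_0$ be fixed, $\lambda\to\infty$ and $K-k_0\to H$, where $2\le H\le\infty$. Then, uniformly in $\theta_0$,*
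$$\Pi=1-\frac{G_H(cx)}{G_H(0)}+o(1).$$
*If also $cx\to0$ and $|x|\ge c^{-1/2}$, then $\Pi\sim\sqrt2\,\Phi_{H+1}(0)\,c|x|$.*

*Proof.* By Lemma 1(a), we may assume $|x|>\sqrt\lambda$. Write $J=K-k_0$. Let $X_t$ be the walk of coordinate $k_0$, let $\theta'_t$ be the $J$-chain above it, and let $\zeta$ be the first round with $k_t<k_0$. Then $\zeta\le\sigma$, so $\Pi\le P(\sigma=\infty)$.

At round $\zeta$ we have $X_\zeta^2+M(\theta'_\zeta)\le k_0\lambda$. For fixed finite $J$ this state is small, and Lemma 3 gives
$$0\le P(\sigma=\infty)-\Pi\le\lambda^qc^{2/3}. \tag{20}$$
For any $J\ge2$, letting $s\downarrow0$ in (5) gives
$$P(\sigma=\infty)=\frac{A_J(x)+O(\sqrt\lambda)}{U_J(0)}. \tag{21}$$
Theorem 1 now proves the first assertion for finite $H$, and the upper bound for $H=\infty$. The lower bound for $H=\infty$ follows by comparison with finite $J$, since $G_J\to G_\infty$ uniformly.

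For the second assertion, the errors in (20) and (21) are $o(c|x|)$. The same comparison then reduces the claim to $A_J(x)\sim|x|$ at $s=0$. Approximating the sum by an integral,
$$B(x)\sim\int_0^\infty\frac{1-e^{-x^2/2t}}{\sqrt{2\pi t}}\,dt=|x|.$$
In the difference
$$B(x)-A_J(x)=\sum_t\{1-g_J(t)\}\{p_t(0)-p_t(x)\},$$
the terms with $t>Tx^2$ total at most $C|x|/\sqrt T$. It therefore suffices to show that $g_J(t)\to1$ whenever $c^2t\to0$.

Since $g_J$ is nonincreasing,
$$1-g_J(t)\le e^{st}\{1-(1-e^{-s})/\phi_J(s)\}.$$
Take $s=c^2s'$. By Theorem 1, the right side tends to $1-s'/\Phi_H(s')$, which tends to zero as $s'\to\infty$. $\square$

We can now express the threshold in terms of the sample size.

**Corollary.** *Let $n\to\infty$ with $k_0\ge1$ fixed, $K-k_0\to H\in\{2,3,\dots,\infty\}$ and $x^2/n\to\Delta\in(0,\infty)$. Suppose that $\lambda>1$ and $\lambda-\log n+\log\log n\to\omega$. Then*
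$$\Pi\to\begin{cases}1,&\omega=-\infty,\\[2pt] 1-G_H\big(\sqrt{2\Delta/\pi}\,e^{-\omega/2}\big)\big/G_H(0),&\omega\text{ finite},\\[2pt] 0,&\omega=\infty.\end{cases}$$
*In particular, $\Pi\to1$ for AIC and $\Pi\to0$ for BIC. For BIC with $H=\infty$,*
$$\Pi\sim2\kappa\Big(\frac{\Delta}{\pi\log n}\Big)^{1/2}.$$

*Proof.* For finite $\omega$, (2) gives $c^2x^2\to2\Delta e^{-\omega}/\pi$, and Theorem 4 applies. The infinite cases follow because $\Pi$ is nonincreasing in $\lambda$. For BIC, $c^2x^2\sim2\Delta/(\pi\log n)$, and the second part of Theorem 4 applies. $\square$

## 6. CONCLUSION

When each sample is drawn from the previously selected model, no fixed penalty $\lambda>1$ prevents the bias of the FPE estimator from accumulating. For large penalties, a fraction of only about $\kappa c$ of the spurious entries become permanent, so the long-run rate is of order $c^2$. The same spurious regressors shield the true ones. Under the assumptions of the Corollary, AIC adds them in time to keep the true model forever with probability tending to one. The BIC penalty exceeds the critical value by $\log\log n$, and BIC eventually underfits with probability tending to one.

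We have not found a closed form for $\kappa$. Nor have we treated unknown variance, or the chain driven by the shrinkage estimator when $c>1$.
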